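# A Simple Tangent Approach to the Generalization Bound of Balanced Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced Multi-Task Learning (BMTL) minimizes a sum of task losses transformed by $h(z)=\exp\{z/T\}$. Its main guarantee is a generalization bound stated by Liang and Zhang for every $T>0$. Their proof contains an invalid contraction step, and we show that the statement itself is false for $T\le 2^{-12}$. We give a short proof of a corrected bound that holds for every $T>0$. The idea is to replace $h$ by its tangent at the expected loss, so that only a weighted sample average remains. The argument yields the original inequality, with its original constants and complexity term, whenever $T\ge 3/2$, which includes the value $T=50$ used in the BMTL experiments. It also does so for every $T$ when the failure probability is at most $2^{-m/3}$, where $m$ is the number of tasks. Apart from elementary convexity, the proof uses only McDiarmid's inequality.

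## 1 Introduction

Tasks that are learned together are seldom equally hard. The BMTL framework (Liang & Zhang, 2020) responds by applying a convex increasing function to each training loss, which gives harder tasks more influence on the solution. The main theorem of that paper, its Theorem 3, bounds the transformed expected loss by the transformed empirical loss, a complexity term and a confidence term.

Two features separate this theorem from a textbook bound. The objective is nonlinear in the sample averages, and the complexity term has one random sign per task instead of one per data point. As reviewed in the next section, existing arguments for such objectives fall into three groups: the task-level symmetrization approach, the nonlinear statistic approach, and the union bound approach. The first has a gap, and the other two lead to different inequalities. We know of no earlier complete proof in any range of $T$.

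In this paper, we handle the first feature with a tangent line and the second with a three-term identity. This proves the theorem as stated when $T\ge3/2$ or $\delta\le 2^{-m/3}$. In all cases it proves the theorem with the constant $8$ replaced by $6+3/T$. We do not prove the statement for all $T$ and $\delta$, because it is false: a counterexample shows that no constant independent of $T$ works, even for the BMTL solution itself. The two consequences that Liang and Zhang draw from the theorem are nevertheless true for every $T$, and we prove both.

## 2 Preliminaries

There are $m$ tasks. Task $i$ has $n$ examples $(\mathbf x^i_j,y^i_j)$ drawn from a distribution $\mu_i$, and all $mn$ examples are independent. Its real-valued predictor is $f_i(\cdot;\Theta)$, where $\Theta$ ranges over a constraint set $\mathcal C=\{\Theta: r(\Theta)\le\beta\}$. The loss $l$ takes values in $[0,1]$ and is $\rho$-Lipschitz in its first argument. Define

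$$
R_i(\Theta)=\mathbb E_{\mu_i}\, l(f_i(\mathbf x;\Theta),y),\qquad
\hat R_i(\Theta)=\frac1n\sum_{j=1}^n l(f_i(\mathbf x^i_j;\Theta),y^i_j),
$$

and put $R_h=\frac1m\sum_i h(R_i)$ and $\hat R_h=\frac1m\sum_i h(\hat R_i)$, where $h(z)=\exp\{z/T\}$. With $\nu=\frac1T\exp\{\frac1T\}$, we have $0\le h'\le\nu$ and $0\le h''\le\nu/T$ on $[0,1]$.

The letters $\sigma$ and $\epsilon$ denote independent uniform signs. The complexity term is

$$
G=\mathbb E\sup_{\Theta\in\mathcal C}\frac1m\sum_{i=1}^m\sigma_iF_i(\Theta)\ \ge 0,
\qquad F_i(\Theta)=\frac1n\sum_{j=1}^n f_i(\mathbf x^i_j;\Theta).
$$

As usual, suprema are assumed to be determined by a countable subset of $\mathcal C$, so that they are measurable.

Let $\delta\in(0,1)$. Theorem 3 of Liang and Zhang (2020) asserts that, with probability at least $1-\delta$,

$$
R_h(\Theta)\le\hat R_h(\Theta)+8\rho\nu G+\sqrt{\frac{\eta^2mn}{2}\ln\frac1\delta},
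\qquad \eta=\frac2m e^{1/T}\big(e^{1/(nT)}-1\big). \tag{1}
$$

As in their proof, the event is that (1) holds for all $\Theta\in\mathcal C$ at once. We write

$$
\kappa(\delta)=\nu\sqrt{\frac{\ln(1/\delta)}{2mn}} .
$$

Since $e^t-1\ge t$, we have $\eta\ge 2\nu/(mn)$, so the last term of (1) is at least $2\kappa(\delta)$.

We use the following inequality (McDiarmid, 1989). If a function $\Phi$ of $N$ independent variables changes by at most $c$ when any one variable is changed, then $\Phi\le\mathbb E\Phi+c\sqrt{(N/2)\ln(1/\delta)}$ with probability at least $1-\delta$. For $N=mn$ and $c=\nu/(mn)$, the deviation term is $\kappa(\delta)$.

### 2.1 The Task-Level Symmetrization Approach

Liang and Zhang (2020) start from $R_h\le\mathbb E\hat R_h$ and apply McDiarmid's inequality to the nonlinear objective. They then symmetrize with one sign per task and invoke contraction twice, first to remove $h$ and then to remove $l$. Section 3.1 shows that the second contraction fails.

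### 2.2 The Nonlinear Statistic Approach

Maurer (2015) and Maurer and Pontil (2019) prove uniform bounds for general statistics with controlled first- and second-order differences. These are the closest rigorous results, and they are far more general than ours. However, the proof of Maurer and Pontil needs a decomposition over subsets of coordinates and Slepian's inequality. It ends with a Gaussian average over data points, whose conversion to a Rademacher average can cost a logarithmic factor.

### 2.3 The Union Bound Approach

Mohri et al. (2019) bound weighted sums of losses by a union bound over a cover of the weights. Súkeník and Lampert (2022) treat Lipschitz functions of several objectives by bounding each objective separately. Neither gives (1), which involves the task-level complexity $G$ and whose confidence term vanishes as $m\to\infty$.

## 3 The Tangent Approach

This section locates the gap in the original argument and then presents ours. The appendix contains the proofs.

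### 3.1 Analysis on the Existing Proof

The last step of the original proof is the inequality

$$
\mathbb E\sup_\Theta\frac1m\sum_i\sigma_i\hat R_i(\Theta)\le 2\rho G. \tag{2}
$$

Contraction would justify it if $\hat R_i$ were a Lipschitz function of $F_i$, but the average loss is not a function of the average prediction.

For example, let $m=1$, let $x=y$ be a uniform sign, and let $f(x;\theta)=\theta x$ with $\theta\in[0,1]$. Take the clipped hinge loss

$$
l(u,y)=\min\{1,\max\{0,1-yu\}\}, \tag{3}
$$

which is monotone in $u$ and has $\rho=1$. Then $\hat R_1=1-\theta$, so the left side of (2) is $1/2$. The right side is $\mathbb E|\frac1n\sum_jx_j|\le n^{-1/2}$. Hence (2) fails for $n\ge5$, whatever the value of $T$.

### 3.2 The Weighted Framework

A convex function lies above its tangent at $R_i$, and therefore

$$
h(R_i)-h(\hat R_i)\le h'(R_i)\,(R_i-\hat R_i). \tag{4}
$$

The weight $h'(R_i)$ depends on $\Theta$ but not on the sample. The right side of (4) is thus an average of independent centered terms, and the following bound is all we need.

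**Theorem 1.** *Let $w_1,\dots,w_m:[0,1]\to[0,\nu]$ be $\lambda\nu$-Lipschitz, where $\lambda\ge0$. With probability at least $1-\delta$, every $\Theta\in\mathcal C$ satisfies*

$$
\frac1m\sum_{i=1}^m w_i(R_i(\Theta))\big(R_i(\Theta)-\hat R_i(\Theta)\big)\le(6+3\lambda)\rho\nu G+\kappa(\delta).
$$

A single contraction (Lemma 1) removes the weight and the loss together, at the price of a factor $(2+\lambda)\rho\nu$. Passing from one sign per data point to one sign per task (Lemma 2) costs a factor $3$.

### 3.3 Relation to Existing Studies

In the original proof, $h$ is carried through concentration and symmetrization, and two contraction inequalities are cited. Here $h$ disappears in the first line, and the one contraction needed is proved in a three-line display. The only added ingredient is the identity in Lemma 2, which supplies the missing link to $G$. In contrast to the nonlinear statistic approach, no subset decomposition or Gaussian comparison is needed.

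Several ideas are borrowed.

- Lemma 1 combines classical symmetrization with the two-point argument of Meir and Zhang (2003). Moving an expectation outside the two-point supremum is the device of Maurer (2016).
- Bounding an increment by a term at one data point plus an averaged term has a counterpart in Maurer and Pontil (2019). Here the two terms are merged by resampling the data point, which leaves its distribution unchanged.
- Lemma 2 is a variant of classical desymmetrization (Ledoux & Talagrand, 1991).
- The union bound over weights behind (6) below follows Mohri et al. (2019).

### 3.4 Generalization Bound

**Theorem 2.** *For every $T>0$, each of the following holds with probability at least $1-\delta$, simultaneously for all $\Theta\in\mathcal C$:*

$$
R_h(\Theta)\le\hat R_h(\Theta)+\Big(6+\frac3T\Big)\rho\nu G+\kappa(\delta), \tag{5}
$$

$$
R_h(\Theta)\le\hat R_h(\Theta)+6\rho\nu G+\kappa(2^{-m}\delta). \tag{6}
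$$

*In particular, (1) holds as stated if $T\ge3/2$ or $\delta\le2^{-m/3}$.*

**Remark 1.** At $T=50$, inequality (5) improves the constant $8$ to $6.06$ and at least halves the confidence term. At $\delta=0.05$, inequality (6) gives (1) for every $T$ with up to twelve tasks.

**Remark 2.** If (1) is read as a claim about one $\Theta$ fixed before sampling, then it holds for all $T$ and $\delta$. This follows from (5) applied to the set $\{\Theta\}$, whose complexity is zero.

For the untransformed loss $R_I=\frac1m\sum_iR_i$, no restriction is needed. The next result implies Theorem 4 of Liang and Zhang (2020), which has the right side of (1) inside the logarithm.

**Theorem 3.** *For every $T>0$, with probability at least $1-\delta$, every $\Theta\in\mathcal C$ satisfies*

$$
R_I(\Theta)\le T\ln\big(\hat R_h(\Theta)+6\rho\nu G+\kappa(\delta)\big).
$$

Their bound for linear models also holds for every $T$, as shown in the appendix.

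## 4 A Counterexample

This section shows that some restriction in Theorem 2 is necessary.

### 4.1 Settings

Let $0<T\le1/20$, let $q=1-T$, and let $m$ be even. All tasks have the same distribution. The label $y$ is a uniform sign, $B$ is an independent Bernoulli variable with mean $q$, and $\mathbf x=y\,(1-B,\,B)\in\mathbb R^2$. We use the loss (3) and the linear predictors $f_i(\mathbf x;\Theta)=x_1+\theta_ix_2$, so the loss of an example is $(1-\theta_i)B$. The tasks are coupled in pairs:

$$
\mathcal C=\big\{\Theta:(\theta_{2k-1},\theta_{2k})\in\{(0,T),(T,0)\}\text{ for }k=1,\dots,m/2\big\}.
$$

This set has the required form, with $r$ the distance to $\mathcal C$ and $\beta=0$.

### 4.2 Results

**Theorem 4.** *In this setting, let $\hat\Theta$ minimize $\hat R_h$ over $\mathcal C$. For every sufficiently large fixed $n$ and every fixed $\delta\in(0,1)$, the probability that*

$$
R_h(\hat\Theta)\le\hat R_h(\hat\Theta)+\frac{\rho\nu G}{8\sqrt T}+\sqrt{\frac{\eta^2mn}{2}\ln\frac1\delta}
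$$

*tends to $0$ as $m\to\infty$. In particular, (1) is false for every $T\le2^{-12}$.*

The reason is that moving $\theta_i$ by $T$ changes the weight $h'(R_i)$ by a constant factor. The learner can therefore exploit label-independent noise in the losses, of order $\sqrt{T/n}$, while $G$ is at most of order $T/\sqrt n$.

Taking the convex hull of $\mathcal C$ does not change $G$, so the uniform bound also fails for convex constraints. The proof is also unchanged if $G$ is defined with one sign per data point.

## 5 Conclusion

A tangent line reduces the BMTL generalization bound to a bound for weighted sample averages. This gives the original inequality when $T\ge3/2$ or $\delta\le2^{-m/3}$, and a corrected one in all cases. With the original confidence term, the best constant in front of $\rho\nu G$ lies between $1/(8\sqrt T)$ and $6+3/T$ for $T\le 1/20$. We have not determined its exact order, nor whether the constant $8$ suffices when $2^{-12}<T<3/2$ and $\delta>2^{-m/3}$.

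## References

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Liang, S. and Zhang, Y. A simple general approach to balance task difficulty in multi-task learning. arXiv:2002.04792, 2020.

Maurer, A. Uniform estimation beyond the mean. arXiv:1503.02163, 2015.

Maurer, A. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

Maurer, A. and Pontil, M. Uniform concentration and symmetrization for weak interactions. arXiv:1902.01911, 2019.

McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188, 1989.

Meir, R. and Zhang, T. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

Mohri, M., Sivek, G., and Suresh, A. T. Agnostic federated learning. arXiv:1902.00146, 2019.

Súkeník, P. and Lampert, C. H. Generalization in multi-objective machine learning. arXiv:2208.13499, 2022.

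## Appendix

It suffices to prove the upper bounds for finite $\mathcal C$. Indeed, a subset has complexity at most $G$, and the events in question decrease along an increasing sequence of finite subsets.

Theorems 1–3 are trivial if $G=\infty$. Otherwise the symmetric variable $\sum_i\sigma_iF_i(\Theta)$ has an integrable positive part. It is therefore integrable, and by independence so is each $f_i(\mathbf x^i_j;\Theta)$.

### Lemma 1 and Its Proof

**Lemma 1.** *Let $(Z_k,b_k)$, $k=1,\dots,N$, be independent pairs, and let $g_k$ be determined by $Z_k$. Suppose that $g_k$ and $b_k$ are integrable random functions on $\mathcal C$ such that, for all $\Theta,\Theta'$,*

$$
|g_k(\Theta)-g_k(\Theta')|\le\mathbb E\big[\,|b_k(\Theta)-b_k(\Theta')|\ \big|\ Z_k\big].
$$

*Then $\mathbb E\sup_\Theta\sum_k(\mathbb Eg_k-g_k)\le2\,\mathbb E\sup_\Theta\sum_k\epsilon_kb_k$.*

**Proof.** Let $g_k'$ be independent copies of $g_k$. By Jensen's inequality and the symmetry of $g_k'-g_k$,

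$$
\mathbb E\sup\sum_k(\mathbb Eg_k-g_k)\le\mathbb E\sup\sum_k\epsilon_k(g_k'-g_k)\le2\,\mathbb E\sup\sum_k\epsilon_kg_k .
$$

Now replace $g_k$ by $b_k$, one index at a time. Condition on the other summands and call their sum $A$. Then

$$
\begin{aligned}
2\,\mathbb E\sup_\Theta\{A+\epsilon_kg_k\}
&=\mathbb E\sup_{\Theta,\Theta'}\{A(\Theta)+A(\Theta')+g_k(\Theta)-g_k(\Theta')\}\\
&\le\mathbb E\sup_{\Theta,\Theta'}\{A(\Theta)+A(\Theta')+|b_k(\Theta)-b_k(\Theta')|\}\\
&=2\,\mathbb E\sup_\Theta\{A+\epsilon_kb_k\}.
\end{aligned}
$$

The inequality uses the hypothesis and $\sup\mathbb E[\,\cdot\mid Z_k]\le\mathbb E[\,\sup\cdot\mid Z_k]$. The last equality holds because $\Theta$ and $\Theta'$ can be exchanged, so the absolute value can be dropped. $\square$

### Lemma 2 and Its Proof

**Lemma 2.** $\displaystyle\ \mathbb E\sup_\Theta\frac1{mn}\sum_{i,j}\epsilon_{ij}f_i(\mathbf x^i_j;\Theta)\le3G.$

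**Proof.** For functions $u=(u_1,\dots,u_m)$ on $\mathcal C$, put $\|u\|=\mathbb E_\sigma\sup_\Theta\frac1m\sum_i\sigma_iu_i(\Theta)$. This seminorm is unchanged when any $u_i$ changes sign. By convexity, it does not increase when the $u_i$ are multiplied by numbers in $[-1,1]$.

We have $G=\mathbb E\|F\|$. Since the $\sigma_i\epsilon_{ij}$ are again independent uniform signs, the left side of the lemma is $\mathbb E\|S\|$, where $S_i=\frac1n\sum_j\epsilon_{ij}f_i(\mathbf x^i_j;\cdot)$.

Fix $\epsilon$. Let $F^+$ and $F^-$ be the conditional expectations of $F$ given the examples with $\epsilon_{ij}=+1$ and $\epsilon_{ij}=-1$, respectively. Comparing the contribution of each $j$ gives

$$
S_i=F_i^+-F_i^-+\Big(\frac1n\sum_j\epsilon_{ij}\Big)\mathbb EF_i .
$$

Hence $\|S\|\le\|F^+\|+\|F^-\|+\|\mathbb EF\|$. By Jensen's inequality, each of the three terms has expectation at most $G$. $\square$

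### Proof for Theorem 1

**Proof.** Put

$$
g_{ij}(\Theta)=w_i(R_i(\Theta))\Big(l(f_i(\mathbf x^i_j;\Theta),y^i_j)-\frac12\Big).
$$

The quantity to be bounded is $\Phi=\sup_\Theta\frac1{mn}\sum_{i,j}(\mathbb Eg_{ij}-g_{ij})$. Changing one example changes $\Phi$ by at most $\nu/(mn)$, so $\Phi\le\mathbb E\Phi+\kappa(\delta)$ with probability at least $1-\delta$.

Independently for each $(i,j)$, let $\tilde{\mathbf x}^i_j$ equal $\mathbf x^i_j$ with probability $2/(2+\lambda)$, and otherwise let it be a fresh input from task $i$. Given $\Theta$ and $\Theta'$, write $d(\mathbf x)=|f_i(\mathbf x;\Theta)-f_i(\mathbf x;\Theta')|$. Since $|l-\frac12|\le\frac12$ and $|R_i(\Theta)-R_i(\Theta')|\le\rho\,\mathbb E_{\mu_i}d$,

$$
\begin{aligned}
|g_{ij}(\Theta)-g_{ij}(\Theta')|
&\le\rho\nu\,d(\mathbf x^i_j)+\frac\lambda2\rho\nu\,\mathbb E_{\mu_i}d\\
&=\Big(1+\frac\lambda2\Big)\rho\nu\,\mathbb E\big[d(\tilde{\mathbf x}^i_j)\mid\mathbf x^i_j,y^i_j\big].
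\end{aligned}
$$

So Lemma 1 applies with $Z_{ij}=(\mathbf x^i_j,y^i_j)$ and $b_{ij}=(1+\frac\lambda2)\rho\nu f_i(\tilde{\mathbf x}^i_j;\cdot)$. The resampled inputs have the same joint distribution as the original ones. Lemma 2 therefore gives $\mathbb E\Phi\le(2+\lambda)\rho\nu\cdot3G$. $\square$

### Proof for Theorem 2

**Proof.** Inequality (5) follows from (4) and Theorem 1 with $w_i=h'$ and $\lambda=1/T$.

Since $h$ is increasing and $\nu$-Lipschitz on $[0,1]$, we also have

$$
h(R_i)-h(\hat R_i)\le\max_{w_i\in\{0,\nu\}}w_i\,(R_i-\hat R_i).
$$

Apply Theorem 1 to each of these $2^m$ constant weight vectors, with $\lambda=0$ and failure probability $2^{-m}\delta$. A union bound gives (6).

Recall that the last term of (1) is at least $2\kappa(\delta)$. If $T\ge3/2$, then $6+3/T\le8$, so (5) implies (1). If $\delta\le2^{-m/3}$, then $\kappa(2^{-m}\delta)\le\kappa(\delta^4)=2\kappa(\delta)$, so (6) implies (1). $\square$

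### Proof for Theorem 3

**Proof.** Let $\hat R_I=\frac1m\sum_i\hat R_i$. Since $h$ is increasing, $\nu$-Lipschitz and convex on $[0,1]$,

$$
h(R_I)\le h(\hat R_I)+\nu(R_I-\hat R_I)_+\le\hat R_h+\nu(R_I-\hat R_I)_+ .
$$

Theorem 1 with $w_i\equiv\nu$ and $\lambda=0$ bounds the last term by $6\rho\nu G+\kappa(\delta)$. Taking logarithms finishes the proof. $\square$

### Proof for Theorem 4

**Proof.** We first bound the complexity. Let $V_i=\frac1n\sum_jy^i_jB^i_j$, so that $\mathbb EV_i^2=q/n$. The term $x_1$ of the predictor does not depend on $\Theta$ and contributes zero to $G$. Since $0\le\theta_i\le T$,

$$
G\le T\,\mathbb E(\sigma_1V_1)_+\le\frac{T}{2\sqrt n},
\qquad\text{and so}\qquad
\frac{\rho\nu G}{8\sqrt T}\le\frac{\nu}{16}\sqrt{\frac Tn}. \tag{7}
$$

Next we compute the generalization gap. Let $U_i=\frac1n\sum_jB^i_j$. Then $\hat R_i=(1-\theta_i)U_i$ and $R_i=(1-\theta_i)q$, so $R_h$ is constant on $\mathcal C$. The minimization of $\hat R_h$ splits over the pairs. Hence $R_h(\hat\Theta)-\hat R_h(\hat\Theta)$ is the average of $m/2$ independent copies of

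$$
\Gamma=\frac12\Big(h(q)+h(q^2)-\min\{h(U_1)+h(qU_2),\ h(qU_1)+h(U_2)\}\Big).
$$

Put $\xi_i=q-U_i$, which has mean zero and variance $Tq/n$. Also put

$$
a=h'(q)=\nu e^{-1},\qquad b=qh'(q^2)=\nu(1-T)e^{T-2}\le\nu e^{-2}.
$$

By Taylor's theorem, with an implied constant depending only on $T$,

$$
\begin{aligned}
2\Gamma&=\max\{a\xi_1+b\xi_2,\ b\xi_1+a\xi_2\}+O(\xi_1^2+\xi_2^2)\\
&=\frac{a+b}2(\xi_1+\xi_2)+\frac{a-b}2|\xi_1-\xi_2|+O(\xi_1^2+\xi_2^2).
\end{aligned}
$$

The central limit theorem, together with bounded second moments, gives $\sqrt n\,\mathbb E|\xi_1-\xi_2|\to2\sqrt{Tq/\pi}$. Therefore

$$
\lim_{n\to\infty}\sqrt n\,\mathbb E\Gamma=\frac{a-b}2\sqrt{\frac{Tq}\pi}>\frac{\nu\sqrt T}{16},
$$

where we used $q\ge0.95$ and $(e^{-1}-e^{-2})\sqrt{0.95/\pi}>0.127>1/8$.

Fix $n$ large enough that $\mathbb E\Gamma>\frac\nu{16}\sqrt{T/n}$, and let $m\to\infty$. By the law of large numbers, the gap converges in probability to $\mathbb E\Gamma$. The complexity term obeys (7) for every $m$, and the confidence term is $O(m^{-1/2})$. So the probability in the theorem tends to zero. Finally, $1/(8\sqrt T)\ge8$ when $T\le2^{-12}$. $\square$

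### Generalization Bound for Linear Models

Let $f_i(\mathbf x;\Theta)=\langle\boldsymbol\theta_i,\mathbf x\rangle$, where $\|\mathbf x\|_2\le1$ and $\mathcal C=\{\Theta:\|\Theta\|_F\le\beta\}$. The following result implies Theorem 5 of Liang and Zhang (2020), which has the constant $8$ in place of $2$ and the confidence term of (1).

**Theorem 5.** *For every $T>0$, with probability at least $1-\delta$, every $\Theta\in\mathcal C$ satisfies*

$$
R_h(\Theta)\le\hat R_h(\Theta)+\frac{2\rho\nu\beta}{\sqrt m}+\kappa(\delta).
$$

**Proof.** As in the original argument, $R_h\le\mathbb E\hat R_h$ by Jensen's inequality. Changing one example changes $\Phi=\sup_\Theta(\mathbb E\hat R_h-\hat R_h)$ by at most $\nu/(mn)$, so $\Phi\le\mathbb E\Phi+\kappa(\delta)$ with probability at least $1-\delta$.

Let $Z_i$ be the sample of task $i$, and let the $J_i$ be independent and uniform on $\{1,\dots,n\}$. By the Lipschitz properties of $h$ and $l$, Lemma 1 applies to $g_i=h(\hat R_i)$ and $b_i=\rho\nu\langle\boldsymbol\theta_i,\mathbf x^i_{J_i}\rangle$. With the Cauchy–Schwarz inequality, this gives

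$$
\mathbb E\Phi\le\frac{2\rho\nu}m\,\mathbb E\sup_\Theta\sum_i\epsilon_i\langle\boldsymbol\theta_i,\mathbf x^i_{J_i}\rangle\le\frac{2\rho\nu\beta}{\sqrt m}.\qquad\square
$$
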